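# How Many Records Must Change to Make the Margins of a Contingency Table Private?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private margins are often infeasible, and repairing them can inflate the sample size. We ask how much of this is unavoidable: how close to the true table can a table be if its exact margins are a private release? We answer the question, up to logarithmic factors, for every hierarchical log-linear model and every sample size $n$. Let $D(U)$ be the number of parameters that involve only the variables in $U$, and let $\Lambda=\max_U D(U)/\sqrt{|U|}$. Under $(\epsilon,\delta)$-differential privacy with polynomially small $\delta$, the answer is $\min\{n,\Lambda/\epsilon\}$ records. The upper bound only adds non-negative real weights to the table and needs no linear program. The lower bound holds for all mechanisms, without computational assumptions. We also locate the sample size at which the linear program of Barak et al. becomes feasible.

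**Keywords and phrases:** Backward error; Efron-Stein decomposition; Infeasible margins; Log-linear models; Riesz products.

## 1 Introduction

A user who receives a set of margins from a statistical agency expects them to come from some table, and hopes that this table resembles the one collected. Adding noise to the margins guarantees neither.

Barak et al. [3] perturb the Fourier coefficients of a binary table and then find, by linear programming, a non-negative table that fits them as well as possible. Yang, Fienberg and Rinaldo [19] extended the method through the Efron-Stein decomposition and tested it on four data sets. They found that the released sample size could far exceed the true one, and that on sparse data there was often no non-negative real table with the perturbed margins. These findings suggest measuring error in records. How many records must be added or changed so that the *exact* margins of the modified table are private?

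Let $D$ be the number of free parameters of the model, $k$ the number of variables and $d$ the largest order of a margin. For binary tables, Barak et al. noted that raising the constant coefficient by order $D^2/\epsilon$ records restores non-negativity. O'Donnell and Zhao [15, proof of Theorem 1.1] realize any vector $z$ of Fourier coefficients of orders $1,\dots,d$ by a non-negative table of total $e^d\|z\|_2$. With Gaussian noise, this lowers the cost to about $e^dD/\epsilon$.

Other work addresses neighboring questions. Gaussian noise has been optimized for the error in the entries of the margins [18, 13], and fingerprinting gives lower bounds for that error [7]. Dummy records that mask counts are studied in [10]. The distance from the data to a data set with a given answer is the inverse sensitivity of Asi and Duchi [1]. The nearest lower bound we know is the order $k^{3/2}$ sample size for privately estimating a Gaussian covariance in spectral norm [12].

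We show that the cost is governed by a combinatorial index $\Lambda$, which can be smaller than $D$ by a factor $\sqrt k$. The model, the orders of its margins and the numbers of categories are arbitrary. Sections 2 and 3 give definitions, and Section 4 states the main result. Section 5 constructs the mechanism. Section 6 explains the infeasibility seen in [19] and proves the lower bound.

## 2 Differential Privacy

The sample size $n$ is public. Two tables of size $n$ are neighbors if one is obtained from the other by changing one record.

**Definition 1.** *A mechanism $K$ is $(\epsilon,\delta)$-differentially private if, for all neighbors $f,f'$ and all events $E$,*
$$\Pr[K(f)\in E]\le e^\epsilon\Pr[K(f')\in E]+\delta .$$

Throughout, $0<\epsilon,\delta<1$, and $c,C$ denote positive absolute constants. Adding standard Gaussian noise to a statistic of Euclidean sensitivity at most $\epsilon/(2\sqrt{\log(2/\delta)})$ satisfies Definition 1 [9, Theorem A.1].

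## 3 Notation for Contingency Tables

The cells form the group $\Omega=\prod_{j=1}^k\mathbb Z_{k_j}$, where $2\le k_j\le r$. The data $f\in\mathbb R^\Omega$ are non-negative integer counts with total $n$. Other tables may be real-valued, as in the definition of feasibility in [19]. For a table, $\|w\|_1=\sum_x|w(x)|$. For functions on $\Omega$ we use $\langle g,h\rangle=E_\pi[gh]$ and its norm $\|\cdot\|$, where $\pi$ is uniform.

Let $\mathcal A$ be a collection of margins covering $[k]$, each of order at most $d$. Let $\mathcal B$ consist of the *non-empty* subsets of its members. The Efron-Stein space $V_S$ consists of the real functions spanned by the characters of $\Omega$ with support exactly $S$. Its dimension is $D_S=\prod_{j\in S}(k_j-1)$. For $U\subseteq[k]$ and $v\in U$, put
$$D(U)=\sum_{S\in\mathcal B,\ S\subseteq U}D_S,\qquad \deg_U(v)=\sum_{S\in\mathcal B,\ v\in S\subseteq U}D_S,\qquad D=D([k]).$$
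Taking $d$ and $r$ as small as possible, we have $k\le D$ and $2^d,r\le D+1$.

Let $V=\bigoplus_{S\in\mathcal B}V_S$. Write $P_W$ for the orthogonal projection onto $W$, and $P=P_V$. Define $\varphi_x\in V$ by $\langle\varphi_x,h\rangle=h(x)$ for all $h\in V$, and set
$$\Phi(w)=\sum_xw(x)\varphi_x=P(|\Omega|w).$$
The $\mathcal A$-margins of $w$ carry the same information as its total together with $\Phi(w)$. Explicitly, for $\alpha\in\mathcal A$ and $\Omega_\alpha=\prod_{j\in\alpha}\mathbb Z_{k_j}$,
$$w_\alpha(x_\alpha)=\frac1{|\Omega_\alpha|}\Big(\sum_yw(y)+\sum_{\emptyset\ne S\subseteq\alpha}(P_{V_S}\Phi(w))(x)\Big).\tag{1}$$

We write $G_W$ for a standard Gaussian vector in $W$. Suppose $W\subseteq V$ is the real space spanned by a set of characters closed under conjugation. Characters have modulus one, so for every cell $x$ and every $h\in W$,
$$\|P_W\varphi_x\|^2=\dim W,\qquad |h(x)|\le\sqrt{\dim W}\,\|h\|,\qquad G_W(x)\sim N(0,\dim W).\tag{2}$$

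Our results involve two indices of the model:
$$\Lambda=\max_{U\neq\emptyset}\frac{D(U)}{\sqrt{|U|}},\qquad \rho=\max_{U\ne\emptyset}\frac{D(U)}{|U|}.$$

*Example 1.* A tree model on $k$ binary variables has $D=2k-1$ and $\Lambda=(2k-1)/\sqrt k$. The model for the fungus data in [19] is of this type.

*Example 2.* For all $d$-way margins of $k$ variables with $r$ categories each, $\Lambda=D/\sqrt k$. For fixed $d$ this has order $r^dk^{d-1/2}$.

*Example 3.* Take all two-way margins of $t$ binary variables and the one-way margins of $t^2$ further binary variables. Then $D/\sqrt k$ has order $t$, but $\Lambda$ has order $t^{3/2}$. A small dense part of the model determines the cost.

## 4 The Risk-Utility Trade-off, Measured in Records

**Definition 2.** *The backward error of a release at $f$ is the minimum of $\|w-f\|_1$ over non-negative real tables $w$ that have exactly the released margins. It is infinite if there is no such table. Let $\mathcal E(n)$ be the infimum, over $(\epsilon,\delta)$-differentially private mechanisms, of the largest expected backward error over tables of size $n$.*

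**Theorem 1.** *For every $\Omega$, $\mathcal A$ and $n\geq1$, and every $\delta\le\epsilon^2/(2D)$,*
$$\frac{c}{\sqrt{d\log r}}\min\Big\{n,\frac{\Lambda}{\epsilon\sqrt d}\Big\}\ \le\ \mathcal E(n)\ \le\ \min\Big\{n,\ C\,d^{5/2}(\log 2k)^{3/2}(\log 2D)^{1/2}\log(2/\delta)\,\frac\Lambda\epsilon\Big\}.$$
*The lower bound remains true if $w$ may have negative entries. The second upper bound is attained with $w\ge f$ in every cell.*

Both $d$ and $\log r$ are $O(\log 2D)$. So when $1/\delta$ is polynomial in $D/\epsilon$, the theorem gives $\mathcal E(n)=\min\{n,\Lambda/\epsilon\}$ up to a fixed power of $\log(2D/\epsilon)$. To this precision, allowing arbitrary edits gains nothing over only adding records.

## 5 A Padding Mechanism for Contingency Tables

### 5.1 Realizing Gaussian Noise by a Non-negative Table

For $z\in V$, let
$$\gamma(z)=\min\Big\{\sum_xg(x):\ g\ge0,\ \Phi(g)=z\Big\}.$$
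The function $\gamma$ is subadditive and positively homogeneous, but not symmetric. The table $(z+\|z\|_\infty)/|\Omega|$ shows that $\gamma(z)\le\|z\|_\infty$. Adding a constant to every cell leaves $\Phi$ unchanged, so $z$ can be realized with any total of at least $\gamma(z)$.

We need to bound $\gamma$ at a Gaussian vector. We begin with two standard tools.

**Lemma 1.** *Let $Z,Z'$ be centered Gaussian vectors in $V$.*

*(a) If $\operatorname{Cov}Z\preceq a^2\operatorname{Cov}Z'$ with $a\geq0$, then $E\gamma(Z)\le aE\gamma(Z')$.*

*(b) If $E\gamma(Z)\le M$, $M>0$ and $0<\beta<1$, then $\Pr[\gamma(Z)\ge M(1+4\sqrt{\log(1/\beta)})]\le\beta$.*

*Proof.* For (a), $aZ'$ is distributed as $Z$ plus an independent centered vector, so Jensen's inequality applies.

For (b), write $Z=AG_V$. For a unit vector $h$, part (a) gives
$$M\ge E\gamma(\langle G_V,h\rangle Ah)\ge\gamma(Ah)/\sqrt{2\pi}.$$
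Thus $\gamma\circ A$ is $\sqrt{2\pi}M$-Lipschitz. Gaussian concentration [14] gives $\Pr[\gamma(Z)\ge M+t]\le e^{-t^2/(4\pi M^2)}$. ∎

Let $\nu$ be the least even integer with $\nu\ge\log 2D$, so that $\nu\le4\log2D$. The next lemma is the iterated non-commutative Khintchine inequality [11, 2], with explicit dependence on the order.

**Lemma 2.** *Let $\tau$ be a multilinear form on Euclidean spaces $E_0,\dots,E_j$ of dimension at most $D$. For $I\subseteq\{2,\dots,j\}$, arrange its coefficients in a matrix $\tau_I$, with the arguments $\{0\}\cup I$ indexing rows and the others indexing columns. If $H_i\in E_i$ are independent standard Gaussian vectors, then*
$$E\|\tau(\cdot,\cdot,H_2,\dots,H_j)\|_{\rm op}\le e^j\nu^{(j-1)/2}\max_I\|\tau_I\|_{\rm op}.$$

*Proof.* For matrices $A_i$ and independent standard normals $g_i$, the non-commutative Khintchine inequality [6] gives, in the Schatten $\nu$-norm,
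$$E\Big\|\sum_i g_iA_i\Big\|_\nu^\nu\le\nu^{\nu/2}\Big(\big\|[A_1\ A_2\ \cdots]\big\|_\nu^\nu+\big\|[A_1^\top\ A_2^\top\ \cdots]\big\|_\nu^\nu\Big).$$
Apply it to $H_2,\dots,H_j$ in turn. The $\nu$-th moment of the operator norm is then at most $\nu^{\nu(j-1)/2}\sum_I\|\tau_I\|_\nu^\nu$. There are $2^{j-1}$ matrices, each of rank at most $D^j$, and $(2D)^{j/\nu}\le e^j$. ∎

The main estimate follows. It shows that one set of added records can supply the noise for many variables at once, so the cost depends on their largest degree and not on their number.

**Lemma 3.** *Let $\emptyset\neq L\subseteq U\subseteq[k]$, and suppose $\deg_U(v)\le\ell$ for every $v\in L$. Let $F$ be the sum of the $V_S$ with $S\in\mathcal B$, $S\subseteq U$ and $S\cap L\neq\emptyset$. Then*
$$E\gamma(G_F)\le C_0\,d^2\sqrt{\ell\log 2D},\qquad C_0=32e^6.$$

We use a Riesz product, the classical device for prescribing Fourier coefficients of a measure (see [5]). Its higher-order terms disturb other margins. We show that correcting them costs at most half of the quantity being estimated.

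*Proof.* Put $\Gamma=E\gamma(G_F)<\infty$, $\eta=1/(4e^5d\sqrt\nu)$ and $\sigma=\eta/\sqrt\ell$.

Fix $T\subseteq L$. For $v\in T$, let $W_v$ be the sum of the $V_S\subseteq F$ with $S\cap T=\{v\}$, so that $\dim W_v\le\ell$. Let $W_T=\bigoplus_{v\in T}W_v$. Take independent standard Gaussian vectors $G_v\in W_v$ and set
$$p=\prod_{v\in T}(1+\sigma G_v).$$
For $I\subseteq T$, the product $\prod_{v\in I}G_v$ involves only characters whose support lies in $U$ and meets $T$ exactly in $I$. Hence $E_\pi p=1$ and
$$Pp=\sigma G_{W_T}+\sum_{j=2}^d\sigma^jR_j,\qquad R_j=P\sum_{I\subseteq T,\,|I|=j}\ \prod_{v\in I}G_v\ \in F.\tag{3}$$

*Step 1: $p$ is almost non-negative.* For fixed $x$, the variables $\sigma G_v(x)$ are independent centered normals of variance at most $\eta^2$, by (2). Each satisfies
$$E|1+\sigma G_v(x)|\le1+2e^{-1/(2\eta^2)}\le1+2(2D)^{-4}.$$
Since $|T|\le D$, the negative part of $p$ satisfies $Ep^-(x)=(E|p(x)|-1)/2\le(2D)^{-3}$.

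The table $p^+/|\Omega|$ gives $\gamma(Pp^+)\le1+E_\pi p^-$. Since $|\varphi_x(y)|\le D$, we also have $\gamma(-Pp^-)\le\|Pp^-\|_\infty\le D\,E_\pi p^-$. Therefore
$$E\gamma(Pp)\le2.\tag{4}$$

*Step 2: the higher-order terms.* Fix $j\geq2$. Assign the elements of $T$ independently and uniformly to classes $T_1,\dots,T_j$, and let $H_i=\sum_{v\in T_i}G_v$. Then $R_j$ is $j^j/j!\le e^j$ times the average of $P(H_1\cdots H_j)$ over assignments.

Fix an assignment. Put $E_0=F$, $E_i=\bigoplus_{v\in T_i}W_v$ and
$$\tau(h_0,\dots,h_j)=E_\pi[h_0\cdots h_j].$$
Given $H_2,\dots,H_j$, the vector $-P(H_1\cdots H_j)$ is a centered Gaussian in $F$. Its covariance is at most $\|Q\|_{\rm op}^2$ times the identity, where $Q=\tau(\cdot,\cdot,H_2,\dots,H_j)$. By Lemma 1(a),
$$E\gamma(-P(H_1\cdots H_j))\le\Gamma\,E\|Q\|_{\rm op}.$$

We claim that $\|\tau_I\|_{\rm op}\le\ell^{(j-1)/2}$ for every $I\subseteq\{2,\dots,j\}$. Passing to character bases multiplies $\tau_I$ by unitary matrices. In these bases an entry is $1$ if $\chi_0\chi_1\cdots\chi_j=1$ and is $0$ otherwise. At a non-zero entry, the support of $\chi_0$ meets each $T_i$ in a single variable $v_i$, and $\chi_i$ is one of the at most $\ell$ characters of $W_{v_i}$.

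- A row specifies $\chi_0$, and hence all the $v_i$. There are $j-|I|$ column characters, and the last is determined by the others. So a row has at most $\ell^{\,j-|I|-1}$ ones.
- A column specifies $\chi_1$, and hence $v_1$. If $I$ is empty, it also determines $\chi_0$. Otherwise there are at most $\deg_U(v_1)\le\ell$ choices for $\chi_0$, and then at most $\ell^{|I|-1}$ choices for the other row characters. So a column has at most $\ell^{|I|}$ ones.

The squared operator norm is at most the largest row sum times the largest column sum, which proves the claim. Lemma 2 and the convexity of $\gamma$ give $E\gamma(-R_j)\le e^{2j}(\nu\ell)^{(j-1)/2}\Gamma$. Hence
$$\sum_{j=2}^d\sigma^jE\gamma(-R_j)\le\sigma\Gamma e^2\sum_{i\ge1}(e^2\eta\sqrt\nu)^i\le\frac{\sigma\Gamma}{2ed}.$$
Together with (3) and (4), this shows that for every $T\subseteq L$,
$$E\gamma(G_{W_T})\le\frac2\sigma+\frac{\Gamma}{2ed}.\tag{5}$$

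*Step 3: averaging over $T$.* Include each element of $L$ in $T$ independently with probability $1/d$. For each $V_S\subseteq F$, the probability that $|S\cap T|=1$ is at least $d^{-1}(1-1/d)^{d-1}\ge1/(ed)$. So the Gaussian vector $E_T[P_{W_T}]G_F$ has covariance at least $(ed)^{-2}$ times the identity on $F$. Lemma 1(a), convexity and (5) give
$$\Gamma\le ed\cdot E_TE\gamma(G_{W_T})\le\frac{2ed}\sigma+\frac\Gamma2.$$
Thus $\Gamma\le4ed/\sigma=16e^6d^2\sqrt{\nu\ell}$. ∎

### 5.2 The Mechanism

Dense parts of the model are more expensive to pad, so they need their own noise scale. We separate them by repeatedly removing variables of low degree, as is done for graphs in [4]. Table 1 gives the mechanism.

**Table 1.** The padding mechanism.

> 1. Inputs: a table $f$, margins $\mathcal A$, privacy parameters $\epsilon,\delta$ and a failure probability $\beta\in(0,1)$.
> 2. Set $U_1=[k]$. While $U_i\ne\emptyset$, let
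> $$\ell_i=\frac{2d\,D(U_i)}{|U_i|},\qquad L_i=\{v\in U_i:\deg_{U_i}(v)\le\ell_i\},\qquad U_{i+1}=U_i\setminus L_i.$$
> Let $J$ be the number of rounds.
> 3. Let $F_i$ be the sum of the $V_S$ with $S\in\mathcal B$, $S\subseteq U_i$ and $S\cap L_i\ne\emptyset$.
> 4. Set $\sigma_i=(4/\epsilon)\sqrt{J\,D(U_i)\log(2/\delta)}$, and draw $Z=\sum_i\sigma_iG_{F_i}$ with independent terms.
> 5. Set $M=C_0d^2\sqrt{\log2D}\,\sum_i\sigma_i\sqrt{\ell_i}$ and $N=M(1+4\sqrt{\log(1/\beta)})$.
> 6. Release the margins given by (1), using the total $n+N$ and the vector $\Phi(f)+Z$.

**Theorem 2.** *The mechanism of Table 1 is $(\epsilon,\delta)$-differentially private. With probability at least $1-\beta$, it releases the exact margins of $f+g$ for some strictly positive table $g$ of total $N$, where*
$$N\le C\,d^{5/2}(\log2k)^{3/2}\sqrt{\log(2D)\log(2/\delta)\log(2/\beta)}\ \frac\Lambda\epsilon .$$

*Proof.* The degrees in $U_i$ sum to at most $dD(U_i)$. Hence $|U_{i+1}|\le|U_i|/2$ and $J\le1+\log_2k$. Each $S\in\mathcal B$ is assigned to the first $L_i$ that it meets, so $V=\bigoplus_iF_i$. Also $\dim F_i\le D(U_i)$. By (2), for any two cells $x,y$,
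$$\sum_i\frac{\|P_{F_i}(\varphi_x-\varphi_y)\|^2}{\sigma_i^2}\le\sum_i\frac{4D(U_i)}{\sigma_i^2}=\frac{\epsilon^2}{4\log(2/\delta)}.$$
This proves privacy.

Lemma 3 and subadditivity give $E\gamma(Z)\le M$. By Lemma 1(b), $\gamma(Z)<N$ with probability at least $1-\beta$. In that case, take a table attaining $\gamma(Z)$ and spread the remaining mass uniformly to obtain $g$. Finally,
$$\sigma_i\sqrt{\ell_i}=\frac4\epsilon\sqrt{2dJ\log(2/\delta)}\ \frac{D(U_i)}{\sqrt{|U_i|}},$$
and the last ratio is at most $\Lambda$. ∎

*Proof of the upper bound in Theorem 1.* Releasing zero margins has backward error $n$. For the other bound, run Table 1 with $\delta/2$ in place of $\delta$ and with $\beta=\delta/8$, but release the true margins if $\gamma(Z)\ge N$. This changes each output distribution by at most $\beta$ in total variation. Since $\delta/2+(1+e^\epsilon)\beta\le\delta$, the result is $(\epsilon,\delta)$-private. Its backward error is always at most $N$. ∎

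**Remarks**

1. Table 1 uses a number of arithmetic operations and Gaussian draws polynomial in $D$, however large $\Omega$ is. It never produces a table, so the hardness of generating private synthetic data [17] does not apply.
2. Subtracting the known constant $N/|\Omega_\alpha|$ from each entry gives unbiased margins with exactly Gaussian errors. Multiplying the release by $n/(n+N)$ instead restores the sample size, with backward error at most $2N$ on the event in Theorem 2.
3. On that event the released margins belong to a strictly positive table, so the maximum likelihood estimate exists.

## 6 Evaluation of Differential Privacy Mechanisms

### 6.1 Feasibility of the Linear Program for Binary Tables

For binary tables, let $\chi_S(x)=(-1)^{\sum_{j\in S}x_j}$ and $\hat f(S)=\sum_xf(x)\chi_S(x)$. Then $\Phi(f)=\sum_{S\in\mathcal B}\hat f(S)\chi_S$.

The mechanism of [3] adds independent Laplace variables $X_S$ of scale $\lambda=2(D+1)/\epsilon$ to the $\hat f(S)$, for $S\in\mathcal B\cup\{\emptyset\}$. Its linear program has optimal value $b=0$ exactly when some non-negative table has the perturbed coefficients. We also allow a fixed $N\ge0$ to be added to the total. The version studied in [19] has $N=0$.

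**Theorem 3.** *(a) Suppose $f\ge f_0\ge0$, where $f_0$ has total $n_0$ and uniform $\mathcal A$-margins; $f_0=0$ is allowed. Then*
$$\Pr[b>0]\le C\,d^{5/2}\log(2k)\log(2D)\,\frac{\lambda\sqrt\rho}{n_0+N}.$$
*(b) If $n+N\le\lambda\sqrt\rho/16$, then $\Pr[b=0]\le C/\rho$ for every table $f$ of size $n$.*

*Proof.* Let $X=\sum_{S\in\mathcal B}X_S\chi_S$.

(a) The layers of Table 1 have $\ell_i\le2d\rho$, so Lemma 3 gives $E\gamma(G_V)\le JC_0d^2\sqrt{2d\rho\log2D}$. Write $X_S=\lambda\sqrt{2e_S}\,g_S$, with independent standard exponentials $e_S$ and standard normals $g_S$. We have $E\max_Se_S\le1+\log D$. Conditioning on the $e_S$ and using Lemma 1(a) gives
$$E\gamma(X)\le\lambda\sqrt{2(1+\log D)}\,E\gamma(G_V).$$
If $\gamma(X)+|X_\emptyset|\le n_0+N$, there is $g\ge0$ of total $n_0+N+X_\emptyset$ with $\Phi(g)=X$. Then $f-f_0+g$ has the perturbed coefficients. Markov's inequality proves (a).

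(b) Let $U$ attain $\rho$, put $u=|U|$, and let $h=\sum\operatorname{sign}(X_S)\chi_S$. Here and below, sums over $S$ run over the members of $\mathcal B$ contained in $U$. If $w\geq0$ has the perturbed coefficients, then
$$\sum_S|X_S|=\sum_x(w-f)(x)h(x)\le(2n+N+X_\emptyset)\|h\|_\infty.$$
Hoeffding's inequality and a union bound over $2^u$ cells give $\|h\|_\infty\le2\sqrt{uD(U)}$, except with probability $2e^{-u}$. Chernoff's bound gives $\sum_S|X_S|\ge\lambda D(U)/2$, except with probability $(\sqrt e/2)^{D(U)}$.

Outside these exceptions, feasibility forces $X_\emptyset\ge\lambda\sqrt\rho/8$, which has probability $e^{-\sqrt\rho/8}/2$. All three probabilities are $O(1/\rho)$, because $\rho\le D(U)\le2^u$. ∎

For all two-way margins, the threshold $\lambda\sqrt\rho$ has order $k^{5/2}/\epsilon$. Below it, the perturbed margins are infeasible with high probability whatever the data.

### 6.2 A Lower Bound for All Mechanisms

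We now prove the lower bound in Theorem 1. The difficulty is that a few altered records, placed in one cell, move the margins a long way in Euclidean norm. A lower bound on squared error is therefore not enough.

Instead, we use a score argument in the spirit of [7, 8, 12] to bound the *information* in the release. Maurey's sampling method [16] then shows that a short extra message would turn small backward error into small Euclidean error.

*Proof of the lower bound in Theorem 1.* For $z\in V$, define the norm
$$\|z\|_*=\min\{\|w\|_1:\ w\in\mathbb R^\Omega,\ \Phi(w)=z\}.$$
Let $R(n)$ be the infimum of $\max_fE\|Y-\Phi(f)\|_*$ over private mechanisms with output $Y\in V$. By (1) it suffices to bound $R(n)$ from below, even when signed tables are allowed.

*Step 1: reduction to one sample size.* Appending a fixed record shows that $R(n)\le R(n+1)$. Splitting a table at random into $t$ equal groups and adding their releases shows that $R(tn)\le tR(n)$. Hence, for every integer $n_*\ge1$,
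$$R(n)\ge\min\{n,n_*\}\,\frac{R(n_*)}{2n_*}.\tag{6}$$

We also have $R(1)\ge1/8$. To see this, take $h\in V_{\{1\}}$ with values $1$ and $-1$ at two levels and $0$ elsewhere, so that $|\langle h,z\rangle|\le\|z\|_*$. If a mechanism has expected error at most $N$, the sign of $\langle h,Y\rangle$ distinguishes the two levels with error probabilities at most $N$. Privacy gives $1-N\le eN+\delta$, and $\delta\le1/2$.

*Step 2: a regular part of the model.* Let $U$ attain $\Lambda$ and put $u=|U|$. For $v\in U$, maximality gives $D(U\setminus\{v\})\le D(U)\sqrt{1-1/u}$. Hence $\deg_U(v)\ge D(U)/(2u)$.

Select each variable of $U$ independently with probability $1/(4d)$. Given that $v$ is selected, each character counted by $\deg_U(v)$ involves another selected variable with probability at most $1/4$. So with conditional probability at least $1/2$, at least half of these characters involve no other selected variable.

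Consequently there is $T\subseteq U$ with $|T|\ge u/(8d)$ such that each $v\in T$ has at least
$$\ell=\lceil D(U)/(4u)\rceil$$
characters whose support belongs to $\mathcal B$, lies in $U$ and meets $T$ exactly in $v$. Choose a subset of these that is closed under conjugation and has size $\ell_v\in\{\ell,\ell+1\}$. Let $W_v$ be the real space it spans. Put $W=\bigoplus_{v\in T}W_v$ and $m=\dim W$. Then
$$|T|\ell\le m\le D,\qquad \sqrt{m\ell}\ge\frac{\Lambda}{4\sqrt{8d}}.\tag{7}$$

Set $a=10^{-5}$ and $n_*=\lfloor a\sqrt{m\ell}/\epsilon\rfloor$. If $n_*=0$, then $\Lambda/(\epsilon\sqrt d)\le C$, and the theorem follows from $R(1)\ge1/8$. Otherwise $n_*\ge a\sqrt{m\ell}/(2\epsilon)\ge a\ell/2$. By (6) and (7), it remains to prove
$$R(n_*)\ge c\,n_*/\sqrt{d\log r}.\tag{8}$$
From now on $n=n_*$. Fix a private mechanism with expected error at most $N$ on every table.

*Step 3: a prior.* Let $G=\sum_{v\in T}G_v$ be standard Gaussian in $W$. Writing $E_v$ for the uniform average over $x_v$, define
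$$\theta_v=G_v/\sqrt\ell,\qquad q_v=1+\tfrac14(\sin\theta_v-E_v\sin\theta_v)\in[\tfrac12,\tfrac32],\qquad p_G=\prod_{v\in T}q_v.$$
This is a probability density with respect to $\pi$. The variables outside $T$ are uniform. Given them, the variables in $T$ are independent with densities $q_v$.

Given $G$, let $f$ tabulate $n$ independent records from $p_G$, and put $\bar\varphi=P_W\Phi(f)/n$. Then
$$E[\bar\varphi\mid G]=\tfrac14\sum_vP_{W_v}\sin\theta_v.$$
By (2) and Gaussian integration by parts,
$$E\langle G,\bar\varphi\rangle=\frac14\sum_v\frac{\ell_v}{\sqrt\ell}\,e^{-\ell_v/(2\ell)}\ge\frac m{11\sqrt\ell}.\tag{9}$$
Using $|\sin\theta|\le|\theta|$ and $\|P_W\varphi_x\|^2=m$, we also get
$$E\|\bar\varphi\|^2\le\frac m{16\ell}+\frac mn\le\zeta^2,\qquad\text{where }\zeta^2=\frac{3m}{a\ell}.\tag{10}$$

*Step 4: the release carries little information.* Fix $G$, let $X\sim p_G$, and let $\psi(x)=\nabla_G\log p_G(x)$. For $h=\sum_vh_v\in W$,
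$$\langle\psi,h\rangle=\sum_v\frac{h_v\cos\theta_v-E_v[h_v\cos\theta_v]}{4\sqrt\ell\,q_v}.$$
Given the variables outside $T$, the summands are independent and centered. Since $q_v\ge1/2$, this and (2) give
$$E_X\langle\psi(X),h\rangle^2\le\frac{\|h\|^2}{8\ell},\qquad\|\psi(x)\|^2\le\frac m\ell.\tag{11}$$

Let $Q$ be the law of the release $Y$, and let $Q_x$ be its law given that the first record is $x$. Put $\xi_x=dQ_x/dQ$. By the symmetry of the records, the score of $Y$ with respect to $G$ is
$$\Psi(Y)=nE_X[(\xi_X(Y)-1)\psi(X)].$$

Let $\xi'_x$ be $\xi_x$ clipped to $[e^{-\epsilon},e^\epsilon]$, so that $|\xi'_x-1|\le2\epsilon$. The inequality in Definition 1 holds in both directions between $Q_x$ and $Q$. Hence $E_Q|\xi_x-\xi_x'|\le2\delta$. Moreover $E_X|\xi_X-\xi'_X|\le E_X|\xi_X-1|\le2$, because $E_X\xi_X=1$. It follows that
$$E_Q\big(E_X|\xi_X-\xi_X'|\big)^2\le4\delta.$$
Split $\xi-1=(\xi'-1)+(\xi-\xi')$. Apply the first bound in (11) to the first part and the second bound to the second part. Since $\delta\le\epsilon^2/(2D)$,
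$$E_Q\|\Psi\|^2\le2n^2\Big(\frac{\epsilon^2}{2\ell}+\frac{4\delta m}\ell\Big)\le\frac{5n^2\epsilon^2}\ell\le5a^2m.$$

The Gaussian logarithmic Sobolev inequality [14] states that relative entropy with respect to the standard Gaussian is at most half the relative Fisher information. Apply it to the posterior of $G$ given $Y$. The likelihood is smooth in $G$, since it is a finite mixture over tables. We obtain the mutual information bound
$$I(G;Y)\le\tfrac12E\|\Psi\|^2\le3a^2m.\tag{12}$$

*Step 5: a short message corrects the error.* Let $\mathcal G$ be the event that $\|Y-\Phi(f)\|_*\le3N/a^4$. Its complement has probability at most $a^4/3$.

On $\mathcal G$, the error $z=P_WY/n-\bar\varphi$ lies in the convex hull of the points $\pm\frac{3N}{a^4n}P_W\varphi_x$. Each point has norm $B=3N\sqrt m/(a^4n)$. Since $P_W\varphi_x$ depends only on $x_U$, there are at most $e^\kappa$ points, where $\kappa=2u\log r$.

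Put $t=\lfloor a^2m/\kappa\rfloor$, which may be zero. Draw $t$ of the points independently, each with mean $z$, and divide their sum by $t+1$. The expected squared distance to $z$ is at most $B^2/(t+1)$. So some list of $t$ points gives an approximation $z'$ with
$$\|z-z'\|\le\Delta:=\frac{3N\sqrt\kappa}{a^5n}.$$

Let $\omega$ be the first such list on $\mathcal G$, and a special symbol otherwise. The binary entropy of $a^4/3$ is at most $a^2$. Hence $\omega$ has entropy at most $a^2+t\kappa\le2a^2m$, and (12) gives $I(G;Y,\omega)\le5a^2m$.

The relative entropy of a distribution with respect to the standard Gaussian is at least half the squared norm of its mean. Therefore
$$E\big\|E[G\mid Y,\omega]\big\|^2\le16a^2m.\tag{13}$$

Define $\tilde\varphi=P_WY/n-z'$ on $\mathcal G$, and $\tilde\varphi=0$ otherwise. This is a function of $(Y,\omega)$, and $\|\tilde\varphi-\bar\varphi\mathbf 1_{\mathcal G}\|\le\Delta$. Write
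$$\bar\varphi=\tilde\varphi+(\bar\varphi\mathbf 1_{\mathcal G}-\tilde\varphi)+\bar\varphi\mathbf 1_{\mathcal G^c},$$
and take the expected inner product of each term with $G$. For the first term use (10) and (13). For the third use (10) and
$$E[\|G\|^2\mathbf 1_{\mathcal G^c}]\le\sqrt{3m^2\cdot a^4/3}=a^2m.$$
By (9) and the Cauchy-Schwarz inequality,
$$\frac m{11\sqrt\ell}\le4a\sqrt m\,(\zeta+\Delta)+\sqrt m\,\Delta+a\sqrt m\,\zeta\le5\sqrt{3a}\,\frac m{\sqrt\ell}+2\sqrt m\,\Delta.$$
Since $5\sqrt{3a}<1/22$, we have $\Delta\ge\sqrt{m/\ell}/44\ge\sqrt{|T|}/44$. Therefore
$$\frac Nn\ge c\sqrt{\frac{|T|}\kappa}\ge\frac{c}{4\sqrt{d\log r}}.$$
This proves (8) and completes the proof of Theorem 1. ∎

## 7 Conclusions

Up to logarithmic factors, making the exact margins of a table private costs $\min\{n,\Lambda/\epsilon\}$ records in the worst case. This separates the inherent part of the difficulties reported in [19] from the avoidable part.

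When $n\le\Lambda/\epsilon$, every private mechanism has an input for which reproducing the release requires altering, on average, a fraction at least $c/(d\sqrt{\log r})$ of the records. When $n$ exceeds $\Lambda/\epsilon$ by a large enough logarithmic factor, infeasibility can be avoided with a relatively small inflation that is known in advance. For all two-way margins of binary data, this happens at about $k^{3/2}/\epsilon$ records. The pure-privacy linear program needs about $k^{5/2}/\epsilon$ records to become feasible.

Our upper bound uses real weights, and we do not prove that whole records achieve the same rate. The lower bound applies to both. The exact logarithmic factors remain open, and our constants are too large to guide releases for tables as small as those in [19].
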